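\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inv}{\mathrm{inv}}

\title{An exact condition on time windows for permutation flow shop-like preemptive schedules, with a layered extension to uniform machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study preemptive scheduling on parallel machines with release dates and a regular criterion. Prot, Bellenguez-Morineau and Lahlou proved that, on identical machines, schedules with a permutation flow shop structure are dominant when the jobs complete in the order of their release dates. They asked for a weaker condition, and whether the structure extends to uniform machines. We answer both questions. Give each job a time window. On $m$ identical machines, the structure can be attained for every feasible vector of processing times if and only if, among any $m+1$ windows with a common point, one has both the earliest release date and the earliest deadline. On uniform machines the same equivalence holds, with $m$ replaced by the number of fastest machines, when the structure is required of each speed layer of the schedule. On the uniform machines themselves, it fails for some processing times as soon as a slower machine can be needed. For arbitrary windows, the layered structure holds between consecutive release dates of overtaking jobs. These schedules are computable in polynomial time. We also extend the linear program of Prot et al.\ to uniform machines and to any prescribed completion order.
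\end{abstract}

\section{Introduction}

\subsection{Definition of the problem}

We are given $n$ independent jobs and $m\le n$ machines $M_1,\dots,M_m$ with speeds $s_1\ge\dots\ge s_m>0$. Job $j$ requires $p_j>0$ units of work and is released at time $r_j\ge0$. At any time, a machine processes at most one job and a job uses at most one machine. Preemption and migration are allowed. A \emph{piece} is a maximal interval $[t,t')$ during which a job stays on one machine, and a schedule has finitely many pieces. The goal is to minimize a regular, that is, non-decreasing, function $f$ of the completion times $C_1,\dots,C_n$. In the notation of \citet{GLLR} this is $Q|pmtn,r_j|f$, or $P|pmtn,r_j|f$ when all speeds equal $1$.

It is convenient to state dominance results with deadlines $D_j>r_j$. The \emph{window} of job $j$ is $W_j=[r_j,D_j)$, and $j$ is \emph{present} at the times of $W_j$. A vector $p$ is \emph{feasible} if some schedule gives each job $j$ exactly $p_j$ units of work inside $W_j$; this is a \emph{schedule of $p$}. If the deadlines are the completion times of a solution $S$, then every schedule of $p$ is at least as good as $S$ for every regular criterion.

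\subsection{Related works}

Feasibility is decided by network flows, on identical machines \citep{Horn} and on uniform machines \citep{Martel,FG}. Faster algorithms are known on identical machines for special families of windows \citep{Sahni,HL}.

For $P|pmtn,r_j,p_j=p|\sum C_j$, \citet{BBCDKS} showed that some optimal schedule looks like a permutation flow shop, and deduced a linear program of size $O(nm)$. \citet{PBL} called such schedules \emph{PFS-like}. Their central theorem, which is the closest result to ours, concerns identical machines: if $r_1\le\dots\le r_n$, any solution with $C_1\le\dots\le C_n$ can be replaced by a non-delay PFS-like one in which no job finishes later. In their conclusion they ask for a less restrictive condition, and whether the structure is dominant on uniform machines. We know of no earlier answer to either question.

On uniform machines, \citet{KWa,KWb} solved several problems with equal processing times by mathematical programming over a known completion order. \citet[end of Section~2]{PBL} also describe a formulation of Kravchenko and Werner for $Q|r_j,pmtn,D_j,C_1\le\dots\le C_n|F$. They report that it has $O(n^3m)$ variables and constraints and that it does not yield the PFS-like structure.

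\subsection{Contribution of the paper}

Section~\ref{sec:structure} replaces the hypothesis of Prot et al.\ by a condition on the windows that is necessary and sufficient for the structure to be attainable for all feasible processing times (Theorem~\ref{thm:main}). On $m$ identical machines, a job may be overtaken any number of times, as long as this never happens while $m$ younger jobs are present. The theorem also covers uniform machines, where the structure is carried by the speed layers of the schedule. For arbitrary windows, the layered structure needs to restart only when an overtaking job is released (Theorem~\ref{thm:general}). Layers cannot be avoided when the speeds differ (Theorem~\ref{thm:literal}), and the schedules can be built in polynomial time (Theorem~\ref{thm:compute}).

Section~\ref{sec:lp} gives a linear program for any prescribed completion order. It has $O((n+\inv)mq)$ variables and constraints, where $q$ is the number of distinct speeds and $\inv$ is the number of pairs on which the order disagrees with the release dates. Section~\ref{sec:criteria} applies the results to classical criteria.

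\section{A dominant structure and its exact range}\label{sec:structure}

The following definition is that of \citet{PBL}. As in their proof and their linear program, the order common to the machines is the numbering of the jobs.

\begin{definition}\label{def:pfs}
A schedule is \emph{PFS-like}, for a given numbering of the jobs, if
\begin{enumerate}
\item it is \emph{vertically ordered}: at any time, the $l$-th smallest job in process is on machine $l$;
\item each job has at most one piece on each machine;
\item each machine processes its jobs in increasing order.
\end{enumerate}
\end{definition}

A schedule is \emph{non-delay} if no machine is idle while a slower machine is busy or a released, unfinished job waits.

Put $s_{m+1}=0$, $\delta_k=s_k-s_{k+1}$ and $K=\{k\le m:\delta_k>0\}$. Then $q=|K|$ is the number of distinct speeds and $\kappa=\min K$ is the number of fastest machines. Let $J_k(t)$ be the set of jobs on $M_1,\dots,M_k$ at time $t$. The work received by job $j$ is
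\begin{equation}\label{eq:work}
\sum_{k\in K}\delta_k\,\bigl|\{t: j\in J_k(t)\}\bigr|,
\end{equation}
where the bars denote length for a set of times. This decomposition by speed differences underlies the network of \citet{FG}.

\begin{definition}
For $k\in K$, \emph{layer $k$} of a schedule is the vertically ordered schedule on $k$ identical virtual machines that processes the set $J_k(t)$ at each time $t$.
\end{definition}

On identical machines $K=\{m\}$, and the only layer is the schedule itself, put in vertical order. For an example with two layers, take speeds $3$ and $1$ and two jobs of size $4$. Start job $1$ on $M_1$ and job $2$ on $M_2$, and swap them at time $1$. Layer $1$ processes job $1$ and then job $2$, while layer $2$ processes them side by side. Both layers are PFS-like.

\begin{definition}
The windows are \emph{$k$-agreeable} if every set of $k+1$ jobs whose windows have a common point contains a job that has both the smallest release date and the smallest deadline in that set.
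\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
For any speeds and windows, the following statements are equivalent.
\begin{enumerate}
\item[(a)] The windows are $\kappa$-agreeable.
\item[(b)] When the jobs are numbered by non-decreasing release dates, with ties broken by non-decreasing deadlines, every feasible $p$ has a non-delay schedule all of whose layers are PFS-like.
\item[(c)] Every feasible $p$ has a schedule whose layer $\kappa$ is PFS-like for some numbering of the jobs, which may depend on $p$.
\end{enumerate}
In particular, on $m$ identical machines, every feasible $p$ has a PFS-like schedule if and only if the windows are $m$-agreeable.
\end{theorem}

If $r_1\le\dots\le r_n$ and $C_1\le\dots\le C_n$, the windows $[r_j,C_j)$ are $k$-agreeable for every $k$. This recovers the dominance theorem of Prot et al. The new condition is strictly weaker. For instance, the windows
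\[
[0,3),\quad[0,9),\quad[1,4),\quad[4,6),\quad[6,8)
\]
are $2$-agreeable. On two identical machines $p=(2,8,3,2,2)$ is feasible, and none of its schedules completes the jobs in release order. A PFS-like schedule runs jobs $1,2$ on $M_1$ during $[0,2),[2,9)$, and jobs $2,3,4,5$ on $M_2$ during $[0,1),[1,4),[4,6),[6,8)$.

\begin{remark}
The statement of Prot et al.\ also asserts that the new completion times remain sorted. We omit this clause because it is incompatible with the non-delay property. With two identical machines, $r=(0,1)$ and $p=(3,1)$, some solution has $C=(3,3)$, but every non-delay solution has $C=(3,2)$. Dominance does not depend on this clause.
\end{remark}

\subsection{Priority schedules}

Fix any numbering of the jobs and write $[j]=\{1,\dots,j\}$. For $\alpha\in\mathbb R^n$, give job $j$ at time $t$ the priority
\[
\pi_j(t)=\alpha_j-(n+1-j)\,t .
\]
Job $u$ is \emph{ahead of} job $i$ if it has a higher priority, or the same priority and $u>i$. A job is \emph{live} if it is present and its priority is positive. The \emph{priority schedule} $S(\alpha)$ ranks the live jobs in this way at each time, and puts the $l$-th one on $M_l$ for $l\le m$. It has finitely many pieces. We use two facts: priorities decrease with time, and a job that is ahead of a job with a smaller number stays ahead of it. By the first fact, a job that is processed at some time has been live since its release. Hence $S(\alpha)$ is non-delay.

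For a set $X$ of jobs, let $N_X(t)$ be the number of its jobs present at time $t$, and put
\[
p(X)=\sum_{j\in X}p_j,\qquad g(X)=\sum_{k\in K}\delta_k\int_0^\infty\min\{k,N_X(t)\}\,dt .
\]

\begin{lemma}\label{lem:priority}
For any numbering and any $p\ge0$, the following are equivalent: (i) $p$ is feasible; (ii) $p(X)\le g(X)$ for every $X$; (iii) some $S(\alpha)$ is a schedule of $p$.
\end{lemma}

The equivalence of (i) and (ii) is classical \citep{Martel,FG}. Linear priorities arise as duals of mean busy time objectives; for one machine, see \citet{GQSSW} and the dual lines of \citet{Ant}. Finding $\alpha$ by minimizing a convex function is the device used for power diagrams by \citet{AHA}.

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by \eqref{eq:work}. Assume (ii). Let $T=\max_jD_j$ and
\[
\Phi(\alpha)=\sum_{k\in K}\delta_k\int_0^T\max_A\sum_{j\in A}\pi_j(t)\,dt ,
\]
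where $A$ ranges over the sets of at most $k$ jobs present at $t$. Fix $\alpha$. For all but finitely many $t$ the priorities are distinct and non-zero, so the unique maximizer is the set $J_k(t)$ of $S(\alpha)$. The integrands are Lipschitz in $\alpha$, uniformly in $t$. By dominated convergence and \eqref{eq:work}, $\Phi$ is differentiable and $\partial\Phi/\partial\alpha_j$ is the work given to $j$ by $S(\alpha)$. It therefore suffices to show that $\Psi(\alpha)=\Phi(\alpha)-\sum_jp_j\alpha_j$ attains a minimum on $\mathbb R^n$.

Start from any $\alpha$. Raising a negative coordinate to $0$ leaves $\Phi$ unchanged and does not increase $\Psi$, so assume $\alpha\ge0$. Sort the numbers $0,\alpha_1,\dots,\alpha_n$, and suppose that two consecutive ones differ by more than $nT$. Let $U$ be the set of jobs above this gap. As long as the gap is at least $nT$, the jobs of $U$ have positive priority and are ahead of all other jobs throughout $[0,T)$. They then receive total work $g(U)\ge p(U)$. Hence lowering their coordinates together, until the gap equals $nT$, does not increase $\Psi$. The other gaps do not change. After treating every gap we reach a point of $[0,n^2T]^n$. A minimizer of $\Psi$ on this compact box is thus a global minimizer.
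\end{proof}

For any schedule, let $\nu^k_j(t)=|J_k(t)\cap[j]|$, with $\nu^k_0=0$. Counts of this kind are used by \citet{BBCDKS}. The next lemma identifies the only way in which they can increase between releases.

\begin{lemma}\label{lem:increase}
Consider a priority schedule, times $t<t'$ and an index $j$ such that no job of $[j]$ is released in $(t,t']$. If $\nu^k_j(t')>\nu^k_j(t)$, then there are a set $X$ of at least $k+1$ jobs, all present at $t$, and a job $u\in X$ such that
\[
D_u\le t'<D_{\min X}.
\]
\end{lemma}

\begin{proof}
Let $A=J_k(t)$ and $B=J_k(t')$. The jobs of $B\cap[j]$ are released by time $t$ and live at $t'$, so they are live at $t$. By assumption one of them, say $i$, is not in $A$. Hence $|A|=k$, and every job of $A$ is ahead of $i$ at time $t$. Moreover,
\[
|A\setminus[j]|=k-\nu^k_j(t)>k-\nu^k_j(t')\ge|B\setminus[j]|,
\]
so some job $u>j$ belongs to $A\setminus B$. Since $u>i$, job $u$ is still ahead of $i$ at $t'$, and in particular its priority is positive. As $i\in B$ and $u\notin B$, job $u$ cannot be present at $t'$. Thus $D_u\le t'$.

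Take $X=(B\cap[j])\cup(A\setminus[j])$. It contains $u$, and it has $\nu^k_j(t')+k-\nu^k_j(t)\ge k+1$ elements, all present at $t$. Its smallest element lies in $B$ and is therefore present at $t'$.
\end{proof}

\begin{lemma}\label{lem:criterion}
Let $H$ be a time interval. Suppose that, whenever $t\in H$, $j\in J_k(t)$ and $i\le j$, the function $\nu^k_i$ is non-increasing on $H\cap[t,\infty)$. Then the restriction of layer $k$ to $H$ is PFS-like.
\end{lemma}

\begin{proof}
Virtual machine $l$ processes $j$ at time $t$ exactly when $\nu^k_{j-1}(t)=l-1$ and $\nu^k_j(t)=l$. Suppose that it does, and let $t<t'$ both lie in $H$. If it processed a job $i<j$ at $t'$, we would have $\nu^k_i(t')=l>\nu^k_i(t)$, contrary to the hypothesis. If it processes $j$ at $t'$, the monotone functions $\nu^k_{j-1}$ and $\nu^k_j$ are constant on $[t,t']$, so it processes $j$ throughout $[t,t']$.
\end{proof}

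\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{(a) implies (b).}
Number the jobs as in (b), and take a priority schedule of $p$, which exists by Lemma~\ref{lem:priority}. Let $k\in K$. We claim that every $\nu^k_j$ is non-increasing on $[r_j,\infty)$.

No job of $[j]$ is released after $r_j$. If the claim fails, Lemma~\ref{lem:increase} gives a set $X$ of at least $k+1\ge\kappa+1$ simultaneously present jobs, and $u\in X$, with $D_u<D_o$ for $o=\min X$. Delete jobs other than $o$ and $u$ until $|X|=\kappa+1$. By the choice of the numbering, every job of $X$ with the smallest release date has a deadline of at least $D_o>D_u$. This contradicts (a) and proves the claim.

If $j\in J_k(t)$ and $i\le j$, then $r_i\le t$. Hence Lemma~\ref{lem:criterion} applies with $H=[0,\infty)$.

\paragraph{(b) implies (c).} This is immediate.

\paragraph{(c) implies (a).}
Suppose that a set $X$ of $\kappa+1$ jobs violates (a). Let $I=[\rho,\sigma)\ne\emptyset$ be the intersection of their windows. Let $a$ be their smallest release date and $X_0$ the set of jobs of $X$ released at $a$. Every job of $X_0$ has a deadline larger than $\sigma$. Hence $X_0\ne X$, so that $|X_0|\le\kappa$ and $a<\rho$. Fix $i\in X_0$ and define
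\[
p^*_j=s_1|W_j|\quad(j\in X\setminus\{i\}),\qquad
p^*_i=s_1|W_i\setminus I|+s_{\kappa+1}|I|,\qquad
p^*_j=0\quad(j\notin X).
\]
This vector is feasible. Outside $I$, at most $\kappa$ jobs of $X$ are present and all of them can use a fastest machine. During $I$, job $i$ uses $M_{\kappa+1}$, or waits if $\kappa=m$.

To make all requirements positive, fix a positive feasible vector $p^0$, obtained by giving the jobs short disjoint intervals in their windows. For $0<\varepsilon<1$, the vector
\begin{equation}\label{eq:perturb}
p=(1-\varepsilon)p^*+\varepsilon p^0
\end{equation}
is positive, and it is feasible by Lemma~\ref{lem:priority}(ii). Consider any schedule of $p$. The constants in the estimates below do not depend on the schedule or on $\varepsilon$.

The jobs outside $X$ run for a total time $O(\varepsilon)$. A job that is not in $J_\kappa(t)$ has speed at most $s_1-\delta_\kappa$. So each $j\in X\setminus\{i\}$ belongs to $J_\kappa(t)$ throughout $W_j$, except for a time $O(\varepsilon)$. It follows that $J_\kappa(t)=X\setminus\{i\}$ throughout $I$, except for a time $O(\varepsilon)$. Job $i$ thus receives at most $s_{\kappa+1}|I|+O(\varepsilon)$ units during $I$. It must therefore belong to $J_\kappa(t)$ throughout $W_i\setminus I$, except for a time $O(\varepsilon)$.

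On an interval of fixed positive length starting at $a$, the jobs of $X$ that are present are exactly those of $X_0$. On such an interval starting at $\sigma$, all jobs of $X_0$ are present. For small $\varepsilon$ we can consequently find $t_0<t_1<t_2$ with
\[
J_\kappa(t_0)=X_0,\qquad J_\kappa(t_1)=X\setminus\{i\},\qquad X_0\subseteq J_\kappa(t_2)\subseteq X .
\]
Take any numbering, and let $i$ be the $l$-th smallest job of $X_0$. In layer $\kappa$, machine $l$ processes $i$ at $t_0$, a job other than $i$ at $t_1$, and a job numbered at most $i$ at $t_2$. The layer is not PFS-like, so (c) fails. \qed

\begin{remark}
If the numbering follows the release dates, as in \citet{PBL}, the job found at $t_2$ is $i$ itself, which then has two pieces on one machine. In that setting necessity holds whatever common order is allowed in item~3 of Definition~\ref{def:pfs}.
\end{remark}

\subsection{Arbitrary windows}

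Call job $v$ \emph{overtaking} if $r_j<r_v$ and $D_v<D_j$ for some job $j$.

\begin{theorem}\label{thm:general}
Take any speeds and windows. Number the jobs by non-decreasing deadlines, with ties broken by non-decreasing release dates. Cut the time axis into half-open blocks at the release dates of the overtaking jobs. Then every feasible $p$ has a non-delay schedule in which every layer is PFS-like on every block.
\end{theorem}

\begin{proof}
Take a priority schedule of $p$. With this numbering, $\min X$ has the smallest deadline in any set $X$. By Lemma~\ref{lem:increase}, we have $\nu^k_i(t')\le\nu^k_i(t)$ whenever $t<t'$ and no job of $[i]$ is released in $(t,t']$.

Let $H$ be a block, $t\in H$ and $j\in J_k(t)$. A job $v\le j$ with $r_v>t$ satisfies $r_v>r_j$, and the numbering then gives $D_v<D_j$. So $v$ is overtaking, and $r_v\notin H$. Thus no job of $[j]$ is released in $H$ after $t$, and Lemma~\ref{lem:criterion} applies.
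\end{proof}

With $b$ overtaking jobs, each layer is a concatenation of at most $b+1$ PFS-like schedules. This bound cannot be lowered in general: on one machine, $b$ jobs without slack can force a long job into $b+1$ pieces.

\subsection{Layers are needed on uniform machines}

\begin{theorem}\label{thm:literal}
Suppose that the speeds are not all equal. Every feasible $p$ has a schedule that is PFS-like on $M_1,\dots,M_m$ themselves, for some numbering of the jobs, if and only if no $\kappa+1$ windows have a common point.
\end{theorem}

\begin{proof}
If no $\kappa+1$ windows meet, the windows are $\kappa$-agreeable and the schedule of Theorem~\ref{thm:main}(b) uses only fastest machines. Its layer $\kappa$ is then the required schedule.

Conversely, let the windows of a set $X$ of $\kappa+1$ jobs have intersection $I\ne\emptyset$. Put
\[
\bar s=\frac{\kappa s_1+s_{\kappa+1}}{\kappa+1}>s_{\kappa+1}>0 .
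\]
Let $p^*_j=s_1|W_j\setminus I|+\bar s|I|$ for $j\in X$, and $p^*_j=0$ otherwise. This vector is feasible: the jobs use fastest machines outside $I$, and take equal turns on $M_{\kappa+1}$ during $I$. In that schedule, the total speed of $X$ is as large as possible at every time.

Define $p$ by \eqref{eq:perturb}. At any time of $I$ when some job of $X$ waits, the total speed of $X$ is at least $s_{\kappa+1}$ below its maximum. So in a schedule of $p$, all jobs of $X$ run throughout $I$, except for a time $O(\varepsilon)$. When they all run, vertical order puts the largest job $u$ of $X$ on a machine of index at least $\kappa+1$. Job $u$ then receives at most $s_1|W_u\setminus I|+s_{\kappa+1}|I|+O(\varepsilon)$ units, which is less than $p_u$ for small $\varepsilon$.
\end{proof}

With $\kappa+1$ jobs and the common window $[0,1)$, the vector $p^*$ shows that PFS-like schedules are not dominant even for $Q|pmtn,p_j=p|C_{\max}$, for any speeds that are not all equal.

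\subsection{Computing the schedules}

\begin{theorem}\label{thm:compute}
For rational data and a feasible $p$, schedules as in Theorems~\ref{thm:main}(b) and~\ref{thm:general} can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let $S(\alpha)$ be a priority schedule of $p$ for the relevant numbering. It suffices to compute its sets $J_k(t)$ for $k\in K$, since they determine the layers and the speed of each job.

Cut $[0,T)$ at all release dates and deadlines into intervals $E=[e,e+|E|)$. For $k\in K$, $l\in[k]$ and $j\in[n]$, introduce variables $x^{kl}_{jE}$. Use the conventions $x^{kl}_{0E}=0$ for $l\ge1$ and $x^{k0}_{jE}=|E|$ for $j\ge0$. Impose
\begin{gather*}
x^{kl}_{j-1,E}\le x^{kl}_{jE}\le x^{k,l-1}_{j-1,E},\qquad
x^{kl}_{jE}=x^{kl}_{j-1,E}\ \text{ if }E\not\subseteq W_j,\\
\sum_{k,l,E}\delta_k\bigl(x^{kl}_{jE}-x^{kl}_{j-1,E}\bigr)=p_j .
\end{gather*}
Given a solution and $t\in E$, let $A_k(t)$ be the set of jobs $j$ such that $t-e\in[x^{kl}_{j-1,E},x^{kl}_{jE})$ for some $l$. These intervals are disjoint when $l$ is fixed, and also when $j$ is fixed. Hence $A_k(t)$ consists of at most $k$ present jobs, and
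\[
\sum_k\delta_k\bigl|\{t:j\in A_k(t)\}\bigr|=p_j,\qquad
|A_k(t)\cap[j]|=\bigl|\{l\in[k]:t-e<x^{kl}_{jE}\}\bigr| .
\]
Since $\sum_{j\in A}(n+1-j)=\sum_{j=1}^n|A\cap[j]|$, the function
\[
G(x)=\sum_k\delta_k\int_0^T t\sum_{j\in A_k(t)}(n+1-j)\,dt
=\sum_{k,l,j,E}\delta_k\Bigl(e\,x^{kl}_{jE}+\tfrac12\bigl(x^{kl}_{jE}\bigr)^2\Bigr)
\]
is a strictly convex quadratic. Moreover,
\begin{equation}\label{eq:dual}
\sum_j\alpha_jp_j-G(x)=\sum_k\delta_k\int_0^T\sum_{j\in A_k(t)}\pi_j(t)\,dt\le\Phi(\alpha).
\end{equation}

In $S(\alpha)$, each $\nu^k_j$ is non-increasing on each $E$, by Lemma~\ref{lem:increase}. Therefore $x^{kl}_{jE}=|\{t\in E:\nu^k_j(t)\ge l\}|$ is a solution for which $A_k(t)=J_k(t)$. It gives equality in \eqref{eq:dual}, so it is the unique minimizer of $G$. The program does not involve $\alpha$, and a convex quadratic program with rational data can be solved exactly in polynomial time \citep{KTK}.
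\end{proof}

\section{Prescribing the order of the completion times}\label{sec:lp}

We now fix $p$ and an arbitrary numbering, and treat the deadlines as variables. Let $\mathcal D$ be the set of vectors $D$ such that $D_1\le\dots\le D_n$ and some schedule has $C_j\le D_j$ for all $j$. Let $\inv$ be the number of pairs $i<j$ with $r_i>r_j$.

The dates $r_1,\dots,r_j$ cut $[0,\infty)$ into a family $\mathcal E_j$ of half-open \emph{cells}. The last cell is $E_j=[R_j,\infty)$, where $R_j=\max_{i\le j}r_i$. Let $\mathcal E_0=\{[0,\infty)\}$. For $j\in[n]$, $E\in\mathcal E_j$, $k\in K$ and $l\in[k]$, introduce variables $y^{kl}_{jE}$ and $z^{kl}_{jE}$, and put $y^{kl}_{0,[0,\infty)}=0$. The constraints, for all these indices, are
\begin{align}
&\sum_{E\in\mathcal E_j,\ E\subseteq F}z^{kl}_{jE}=y^{kl}_{j-1,F} &&(F\in\mathcal E_{j-1}),\label{lp:split}\\
&|E|\ge y^{k1}_{jE}\ge z^{k1}_{jE}\ge y^{k2}_{jE}\ge z^{k2}_{jE}\ge\dots\ge y^{kk}_{jE}\ge z^{kk}_{jE}\ge0,\label{lp:inter}\\
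&y^{kl}_{jE}=z^{kl}_{jE} &&(E\subseteq[0,r_j)),\label{lp:release}\\
&\sum_{k,l,E}\delta_k\bigl(y^{kl}_{jE}-z^{kl}_{jE}\bigr)=p_j,\label{lp:work}\\
&R_j+y^{k1}_{jE_j}\le D_j,\label{lp:deadline}\\
&D_1\le\dots\le D_n .\label{lp:order}
\end{align}
The bound $|E|$ in \eqref{lp:inter} is omitted for the unbounded cell.

\begin{theorem}\label{thm:lp}
For any speeds, release dates and numbering, $\mathcal D$ is the projection of \eqref{lp:split}--\eqref{lp:order} on the variables $D$. After duplicate variables are removed, the system has $O((n+\inv)mq)$ variables and constraints.
\end{theorem}

\begin{proof}
\emph{From a schedule to a solution.} Given $D\in\mathcal D$ and a corresponding schedule, put
\[
y^{kl}_{jE}=|\{t\in E:\nu^k_j(t)\ge l\}|,\qquad z^{kl}_{jE}=|\{t\in E:\nu^k_{j-1}(t)\ge l\}| .
\]
Constraint \eqref{lp:split} is additivity of length. Constraints \eqref{lp:inter}--\eqref{lp:work} hold because $\nu^k_j-\nu^k_{j-1}$ is the indicator of $j\in J_k(t)$. Constraint \eqref{lp:deadline} holds because $R_j\le D_j$ and $\nu^k_j$ vanishes from $D_j$ on.

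\emph{From a solution to a schedule.} Fix a solution and $k\in K$. For $t$ in a cell $E\in\mathcal E_j$ with left end $e$, put
\[
Y_j(t)=|\{l:t-e<y^{kl}_{jE}\}|,\qquad Z_j(t)=|\{l:t-e<z^{kl}_{jE}\}|,
\]
and let $Y_0=0$. By \eqref{lp:inter}, $Y_j-Z_j$ is the indicator of a set $P_j$ of length $\sum_{l,E}(y^{kl}_{jE}-z^{kl}_{jE})$. By \eqref{lp:deadline}, $Y_j$ and $Z_j$ vanish from $D_j$ on. Together with \eqref{lp:release}, this gives $P_j\subseteq[r_j,D_j)$. In particular $D_j>r_j$, since $P_j\ne\emptyset$ for some $k$ by \eqref{lp:work}.

We prove by induction on $j$ that, for every $X\subseteq[j]$ and every non-decreasing step function $h:[0,\infty)\to\mathbb Z_{\ge0}$,
\begin{equation}\label{eq:induction}
\sum_{i\in X}|P_i|\le\int_0^\infty\bigl(\min\{k,N_X+h\}-\min\{k-Y_j,h\}\bigr)\,dt .
\end{equation}
For $j=0$ both sides vanish. Let $j\ge1$, let $X'=X\setminus\{j\}$, and let $h'$ be any such step function. For integers $0\le Y\le k$ and $\eta\ge0$,
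\[
\min\{k,\eta\}-\min\{k-Y,\eta\}=\sum_{l=1}^k\one[Y\ge l]\,\one[\eta>k-l].
\]
Inside a cell $F\in\mathcal E_{j-1}$, the set $\{Y_{j-1}\ge l\}$ is an initial segment, and $\{Z_j\ge l\}$ has the same length by \eqref{lp:split}. The set $\{h'>k-l\}$ is a final segment of $F$, so its intersection with $\{Z_j\ge l\}$ is at least as long as its intersection with $\{Y_{j-1}\ge l\}$. By the identity above, we may therefore replace $Y_{j-1}$ by $Z_j$ in the induction hypothesis:
\begin{equation}\label{eq:middle}
\sum_{i\in X'}|P_i|\le\int_0^\infty\bigl(\min\{k,N_{X'}+h'\}-\min\{k-Z_j,h'\}\bigr)\,dt .
\end{equation}

If $j\notin X$, take $h'=h$ and use $Z_j\le Y_j$. If $j\in X$, take $h'=h+\one_{[r_j,\infty)}$. From $D_j$ on, the integrands of \eqref{eq:induction} and \eqref{eq:middle} both vanish, by \eqref{lp:order}. Before $D_j$ we have
\[
N_{X'}+h'=N_X+h,\qquad \min\{k-Z_j,h'\}\ge\min\{k-Y_j,h\}+\one_{P_j}.
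\]
In both cases \eqref{eq:middle} implies \eqref{eq:induction}.

Now take $j=n$ and $h=0$, multiply by $\delta_k$ and sum over $k\in K$. By \eqref{lp:work} we obtain $p(X)\le g(X)$ for every $X$. Lemma~\ref{lem:priority} shows that $D\in\mathcal D$.

\emph{Size.} If a cell $E\in\mathcal E_j\cap\mathcal E_{j-1}$ lies before $r_j$, then $y^{kl}_{jE}=z^{kl}_{jE}=y^{kl}_{j-1,E}$. We substitute these variables, and their constraints become redundant. The other cells of $\mathcal E_j$ are at most one cell ending at $r_j$, the cell starting at $r_j$, and the cells starting at some $r_i>r_j$ with $i<j$. Thus at most $2n+\inv$ pairs $(j,E)$ remain. Each accounts for $O(\sum_{k\in K}k)=O(mq)$ variables and constraints.
\end{proof}

Suppose that some optimal schedule has $C_1\le\dots\le C_n$. Since $f$ is regular, the optimal value is then $\min\{f(D):D\in\mathcal D\}$. This is a linear program when $f$ is a sum or a maximum of explicitly given convex piecewise linear functions $f_j$. An optimal schedule is recovered from $D$ by Theorem~\ref{thm:compute}.

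For identical machines and the release order, the system has size $O(nm)$, as in \citet{PBL}. For uniform machines and the release order it has size $O(nmq)$, against $O(n^3m)$ for the formulation of Kravchenko and Werner. For an arbitrary order it has size $O(n^2mq)$. The gain over that formulation is in size; polynomial solvability for a prescribed order is credited to those authors by \citet{PBL}.

\section{Consequences for classical criteria}\label{sec:criteria}

Taking $D_j=C_j$ in Theorems~\ref{thm:main} and~\ref{thm:general} gives the dominance statements in their usual form.

\begin{corollary}
Let $S$ be any solution of $Q|pmtn,r_j|f$, and consider the windows $[r_j,C_j)$. If $b$ jobs are overtaking, there is a non-delay solution with $C'_j\le C_j$ for all $j$ in which each layer is a concatenation of at most $b+1$ PFS-like schedules. If the windows are $\kappa$-agreeable, there is such a solution in which each layer is PFS-like.
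\end{corollary}

The next result extends the min-sum case of Theorem~3 of \citet{PBL}. It combines Theorem~\ref{thm:lp} with a standard interchange argument.

\begin{corollary}
Consider $Q|pmtn,r_j|\sum f_j$, where the $f_j$ are explicitly given, non-decreasing, convex and piecewise linear. Suppose that all but $c$ given jobs can be listed so that, whenever $i$ precedes $j$, we have $r_i\le r_j$ and $p_i\le p_j$, and $f_i-f_j$ is non-decreasing. Then the problem reduces to at most $n^c$ linear programs, each with $O((c+1)nmq)$ variables and constraints besides those describing the objective. If $c=0$, some optimal schedule is non-delay and has PFS-like layers.
\end{corollary}

\begin{proof}
Consider a schedule that meets deadlines $D$, and listed jobs $i$ preceding $j$ with $D_i>D_j$. We show that these two deadlines can be swapped. This is clear if $i$ completes by $D_j$. Otherwise, exchange the roles of $i$ and $j$ from a time $\tau\in[r_j,D_j]$ on. The work then given to $i$ is continuous in $\tau$. It is at least $p_j\ge p_i$ for $\tau=r_j$, and less than $p_i$ for $\tau=D_j$. For some $\tau$ it equals $p_i$, and $j$ then receives $p_j$. The new schedule respects the release dates and the swapped deadlines. The swap does not increase $\sum_vf_v(D_v)$, because $f_i-f_j$ is non-decreasing.

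Finitely many swaps sort the deadlines of the listed jobs. It therefore suffices to apply Theorem~\ref{thm:lp} to the at most $n^c$ orders obtained by inserting the other $c$ jobs into the list. Every inversion involves one of these jobs, so $\inv\le cn$. If $c=0$, the release dates and the optimal deadlines are in the same order, and Theorem~\ref{thm:main} applies.
\end{proof}

This covers, for example, $Q|pmtn,r_j|\sum C_j$ when all but $c$ jobs have the same length. It also covers $Q|pmtn,r_j|\sum w_jT_j$ when, apart from $c$ jobs, the release dates, processing times and due dates are non-decreasing and the weights are non-increasing.

\section{Conclusion}

We have determined the windows for which the PFS-like structure can be attained for all feasible processing times. On identical machines they are the $m$-agreeable windows. On uniform machines the structure must be read layer by layer, and the condition depends on the speeds only through the number of fastest machines.

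A particular vector $p$ may still have a PFS-like schedule when the condition fails. Recognizing such instances, with a free numbering, is NP-hard even for $m=1$, where it is non-preemptive sequencing with release dates and deadlines \citep{GJ}. One question left open is whether the factor $q$ in Theorem~\ref{thm:lp} can be removed. Another is whether the quadratic program of Theorem~\ref{thm:compute} can be replaced by a direct combinatorial construction.

\end{document}
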